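# The memory required by smooth splitting methods with Bregman resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Banach space splitting method of Iusem and Svaiter iterates in $X\times X^*$, whereas the Douglas–Rachford method in a Hilbert space iterates in $X$. We ask how much of this doubling can be avoided. Take $X=\mathbb R^n$ with $n\ge4$. We consider stationary methods which store $d$ real numbers, evaluate each of the two Bregman resolvents once per iteration, and follow arbitrary rules that are smooth near a solution. We require linear convergence on one affine problem, linear stability on affine problems, and convergence on strongly monotone Lipschitz problems from a neighborhood independent of the operators. For the auxiliary function $\frac1p\|\cdot\|_p^p$ with $p\ne2$, near any point without zero coordinates, the least possible $d$ is $2n-1$. The method of Iusem and Svaiter uses $2n$. For a separable function which is quadratic in all but $j<n$ coordinates, with nonzero third derivatives in those, the least value is $n+j$. For every auxiliary function with a nonzero third derivative, $d>n$.

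*Mathematics Subject Classification.* 47H05, 65K15, 90C60.

*Key words and phrases.* Splitting methods, Bregman resolvents, minimal lifting, lower bounds.

## 1. Introduction

Given maximal monotone operators $A,B:X\to\mathcal P(X^*)$ on a reflexive Banach space, we are concerned with the inclusion $0\in A(z)+B(z)$. Its solutions are the first components of the pairs in
$$S_e(A,B)=\{(z,w): -w\in A(z),\ w\in B(z)\}.$$

In a Hilbert space, the Douglas–Rachford method [6] solves this problem with one evaluation of each resolvent per iteration, and it carries a single vector from one iteration to the next. In other spaces one works with the Bregman resolvents $(f'+\lambda B)^{-1}$ and $(f'+\mu A)^{-1}$ of an auxiliary convex function $f$, such as $\frac1p\|\cdot\|_p^p$ on $\ell_p$.

Iusem and Svaiter [4], building on [3], obtained a splitting method with these resolvents, called Algorithm BS. From a pair $(z,w)$ it computes $b\in B(x)$ and $a\in A(y)$ such that
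$$f'(x)+\lambda b=f'(z)+\lambda w,\qquad f'(y)+\mu a=f'(z)-\mu w .$$
The affine function
$$\varphi(z',w')=\langle z'-x,b-w'\rangle+\langle z'-y,a+w'\rangle \tag{1.1}$$
is nonpositive on $S_e(A,B)$. With a second auxiliary function $g$, the next pair is given by
$$f'(z^+)=f'(z)-t(a+b),\qquad g'(w^+)=g'(w)-t(x-y),$$
where $t$ is any number for which $0\le\varphi(z^+,w^+)\le\bar\rho\,\varphi(z,w)$, and $\bar\rho<1$ is fixed. Thus Algorithm BS carries two vectors. The later method of Combettes and Nguyen [2] also works with primal-dual pairs. Our question is whether the second vector is needed.

Two lines of earlier work bear on this question.

i) Ryu [10] began the study of *lifting*, the number of vectors stored by a splitting method. He proved that Douglas–Rachford is the only convergent one-vector scheme made of linear combinations and one evaluation of each of two Euclidean resolvents. Minimal lifting for more operators was determined in [10], [8] and [9]. These bounds concern linear schemes and come from the requirement that fixed points encode solutions. For two resolvents they give just one vector.

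ii) Ma, Xiao and Zhao [7] studied a Bregman version of Douglas–Rachford which stores one vector. Counterexamples and convergence theorems for that particular method, in matrix scaling and optimal transport, appear in [13].

We know of no earlier lower bound exceeding one vector for two resolvents. We prove such bounds for $X=\mathbb R^n$, $n\ge4$. They hold for all stationary methods that evaluate each resolvent once per iteration and satisfy the local smoothness, stability and convergence assumptions M1–M4 of Section 3 at a pair $(\bar z,\bar w)$. If such a method stores $d$ real numbers, then the following hold.

a) If $f'''(\bar z)\neq0$, then $d>n$. Counted in whole vectors, the memory of Algorithm BS is therefore minimal.

b) If $f=\frac1r\|\cdot\|_p^r$ with $p,r\in(1,\infty)$ and $p\ne2$, and $\bar z$ has no zero coordinate, then $d\ge2n-2$. For $r=p$ the least possible $d$ is exactly $2n-1$.

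c) If $f$ is separable, with nonzero third derivatives in $j<n$ coordinates and quadratic in the others, the least possible $d$ is exactly $n+j$.

The method attaining (c) converges globally for every solvable maximal monotone problem. For the method attaining $2n-1$ we prove only local convergence.

The difficulty is that $n$ numbers always suffice to encode solutions as fixed points, as the method of [7] shows. The obstruction must therefore come from the dynamics. We drive an arbitrary method with a slowly moving test problem, and record its lag as a field of bilinear forms on $X\times X^*$. Directions which the method does not store lie in the kernel of these forms. If the sets of solutions sharing one state are curved, and no additional memory compensates for this, a resonance produces an exact periodic orbit on a strongly monotone problem.

Some ingredients have precedents. Reduced states are linked with degenerate metrics in [1], for Hilbert spaces. Extension of finitely many operator values is the device behind performance estimation [11]. The computation in Lemma 4.3 is first order averaging at a $1:2$ resonance, as in [12].

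Section 2 collects auxiliary facts and Section 3 defines the class of methods. The lower bound is proved in Section 4, and the matching methods are given in Section 5.

## 2. Preliminaries

From now on $X=\mathbb R^n$ with $n\ge4$. We identify $X^*$ with $X$ and write $|\cdot|$ for Euclidean norms; the geometry enters through $f$ alone. The function $f:X\to\mathbb R$ is differentiable and strictly convex, with $f(x)/|x|\to\infty$ as $|x|\to\infty$. We fix $\bar\sigma=(\bar z,\bar w)$ and assume that $f$ is smooth (that is, $C^\infty$) near $\bar z$, with $f''(\bar z)$ positive definite. For a differentiable $h$ we put $D_h(x,y)=h(x)-h(y)-\langle x-y,h'(y)\rangle$.

**Proposition 2.1.** *Let $B$ be maximal monotone and $\lambda>0$.*

i) *For each $u$ there is exactly one $(x,b)\in\operatorname{gr}B$ with $f'(x)+\lambda b=u$, and it depends continuously on $u$.*

ii) *If $(z,w)\in\operatorname{gr}B$, $z$ is near $\bar z$ and $e=|u-f'(z)-\lambda w|$ is small, then $|x-z|=O(e)$. The constants and thresholds do not depend on $B$.*

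iii) *If $\operatorname{gr}B$ is affine, then $(x,b)$ depends smoothly on $(u,\lambda)$ as long as $x$ is near $\bar z$.*

*Proof.* Item (i) is [4, Proposition 2.7] and the comment following it. For (ii), let $f''\ge cI$ on the ball of radius $2R$ about $\bar z$, and let $|z-\bar z|\le R$. Convexity of $f$ and monotonicity of $B$ give
$$c|x-z|\min\{|x-z|,R\}\le\langle x-z,f'(x)-f'(z)\rangle\le e|x-z|.$$
Hence $|x-z|\le e/c$ when $e<cR$. For (iii), the direction space of $\operatorname{gr}B$ has dimension $n$. By monotonicity, $(v,v^*)\mapsto f''(x)v+\lambda v^*$ is injective on it, so the implicit function theorem applies. □

**Lemma 2.2.** *Suppose finitely many pairs $(x^k,b^k)$ satisfy $\langle x^k-x^l,b^k-b^l\rangle>0$ for $k\ne l$. Then they lie in the graph of a Lipschitz, strongly monotone map $B:X\to X^*$.*

*Proof.* For small $t>0$, the map $x^k\mapsto x^k-tb^k$ has Lipschitz constant less than $1$. By Kirszbraun's theorem [5] it extends to $\Psi:X\to X$ with the same constant. Take $B=(I-\Psi)/t$. □

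On $W=X\times X^*$ we use the symmetric form of signature $(n,n)$
$$\omega\big((z,w),(z',w')\big)=\langle z,w'\rangle+\langle z',w\rangle .$$
A subspace is *isotropic* if $\omega$ vanishes on it, and a vector is isotropic if its span is. Every isotropic subspace lies in one of dimension $n$, which equals its own $\omega$-orthogonal complement.

**Lemma 2.3.** *A real or complex valued alternating bilinear form $\Lambda$ on $W$ which vanishes on all isotropic planes is zero.*

*Proof.* Let $e_i,e_i^*$ be the standard bases of the two factors, and take $i\ne l$. The pairs $(e_i,e_l)$, $(e_i^*,e_l^*)$ and $(e_i,e_l^*)$ span isotropic planes, so only the numbers $c_i=\Lambda(e_i,e_i^*)$ remain. The isotropic pairs $(e_i+e_l,e_i^*-e_l^*)$ and $(e_i+e_l^*,e_l-e_i^*)$ give $c_i=c_l$ and $c_i=-c_l$. □

The lower bound will be expressed through the following index. For $z$ near $\bar z$ and a subspace $F\subset X$, let
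$$\Theta_z(F)=\operatorname{span}\{f'''(z)(v,v',\cdot):\ v,v'\in F,\ f''(z)(v,v')=0\},$$
$$\iota_f(z)=\max_F\,\big(\dim F-\dim\Theta_z(F)\big).$$

**Proposition 2.4.**

i) *If $f'''(z)\ne0$, then $\iota_f(z)\le n-1$.*

ii) *If $f(x)=\sum_{i\le j}\phi_i(x_i)+\frac12\sum_{i>j}x_i^2$ and $\phi_i'''(z_i)\ne0$ for $i\le j$, then $\iota_f(z)\le\max\{1,n-j\}$.*

iii) *If $f=\frac1r\|\cdot\|_p^r$ with $p,r\in(1,\infty)$ and $p\ne2$, and $z$ has no zero coordinate, then $\iota_f(z)\le2$.*

*Proof.* Let $F\ne\{0\}$, and regard $f''(z)$ and $f'''(z)$ as linear maps on the symmetric square of $F$. Products of $f''(z)$-orthogonal vectors span the hyperplane $\ker f''(z)$ of this square. Thus $\Theta_z(F)$ is the image of that hyperplane under $f'''(z)$.

i) We must exclude $\Theta_z(X)=\{0\}$. In that case $f'''(z)(v,v',v'')=f''(z)(v,v')\langle v'',c\rangle$ for some $c$. Take $v=v'\ne0$ orthogonal to $v''$ with respect to $f''(z)$. The symmetry of $f'''(z)$ gives $\langle v'',c\rangle=0$. Hence $c=0$ and $f'''(z)=0$.

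ii) Let $k$ be the dimension of the projection of $F$ onto the first $j$ coordinates. There are $k$ of these coordinates and $k$ vectors of $F$ whose entries in them form an identity matrix. The squares of these vectors show that $f'''(z)$ has rank at least $k$ on the symmetric square.

If the projection is injective on $F$, we obtain $\dim\Theta_z(F)\ge\dim F-1$. Otherwise take $e\in F\setminus\{0\}$ with zero projection. Its square is annihilated by $f'''(z)$ and lies outside the hyperplane. Therefore $\dim\Theta_z(F)\ge k\ge\dim F-(n-j)$.

iii) Write $f=\psi\circ\Phi$ with $\Phi=\|\cdot\|_p^p$, and let $F_1=F\cap\ker\Phi'(z)$. On $F_1$ we have $f''=\psi'\Phi''$. For orthogonal $v,v'\in F_1$, the chain rule gives $f'''(v,v',\cdot)=\psi'\Phi'''(v,v',\cdot)$. Item (ii), applied to $\Phi$, yields $\dim\Theta_z(F)\ge\dim F_1-1\ge\dim F-2$. □

## 3. Splitting methods with memory $d$

A *method with memory $d$* has a state $s\in\mathbb R^d$. It is given by five maps $U,V,T$ and $\lambda,\mu>0$, which may depend on $f$ but not on $A$ or $B$. One iteration finds $(x,b)\in\operatorname{gr}B$, then $(y,a)\in\operatorname{gr}A$, and then the next state $s^+$, from
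$$f'(x)+\lambda(s)\,b=U(s),\qquad f'(y)+\mu(s,x)\,a=V(s,x),\qquad s^+=T(s,x,y). \tag{3.1}$$
We write $s^+=T_{A,B}(s)$, and denote the generated sequences by $s^k,x^k,y^k$.

For $\sigma=(z,w)\in W$ we define the *test problem*
$$A_\sigma(x)=x-z-w,\qquad B_\sigma(x)=x-z+w .$$
Its extended solution set is $\{\sigma\}$. We abbreviate $T_\sigma=T_{A_\sigma,B_\sigma}$. Our first three assumptions are these.

**M1:** For some state $\bar s$, one iteration on the test problem $\bar\sigma$ gives $x=y=\bar z$ and $s^+=\bar s$. The five maps are smooth near $(s,x,y)=(\bar s,\bar z,\bar z)$.

**M2:** The spectral radius of $T_{\bar\sigma}'(\bar s)$ is less than $1$.

**M3:** There are open neighborhoods $\Omega$ of $\bar\sigma$ and $\Sigma$ of $\bar s$ with the following property. If $A,B$ are Lipschitz and strongly monotone, $(z,w)\in S_e(A,B)\cap\Omega$ and $s^0\in\Sigma$, then $x^k\to z$ and $y^k\to z$.

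By M1, M2 and the implicit function theorem, we may shrink $\Sigma$ and $\Omega$ so that the following hold. The map $(s,\sigma)\mapsto T_\sigma(s)$ is smooth on $\Sigma\times\Omega$. For a suitable norm and some $q<1$, each $T_\sigma$ is $q$-Lipschitz on $\Sigma$. It has a fixed point $s_\sigma\in\Sigma$, which depends smoothly on $\sigma$.

By M3, the iteration of $T_\sigma$ at $s_\sigma$ gives $x=y=z$ and $b=-a=w$. In particular,
$$U(s_\sigma)=f'(z)+\lambda(s_\sigma)\,w. \tag{3.2}$$
Any pair $A,B$ with $\sigma\in S_e(A,B)$ gives the same answers at $s_\sigma$, so $s_\sigma$ is also a fixed point of $T_{A,B}$. If both graphs are affine, $T_{A,B}$ is smooth near $s_\sigma$ by Proposition 2.1(iii). This gives meaning to the last assumption.

**M4:** If $A,B$ are maximal monotone with affine graphs and $\sigma\in S_e(A,B)$ is near $\bar\sigma$, then the powers of $T'_{A,B}(s_\sigma)$ are bounded.

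A method satisfying M1–M4 will be called *admissible at $\bar\sigma$*. We take $\Omega$ to be the neighborhood in M4 as well.

**Remark 3.1.** Assumption M3 holds for every method that converges on all solvable problems from all initial states. What matters in it is that $\Omega$ and $\Sigma$ do not depend on the operators. Assumption M2 is linear convergence on a single well conditioned problem. Assumption M4 follows from any local bound $|s^k-s_\sigma|\le C|s^0-s_\sigma|$, and such bounds are what Fejér type arguments provide.

**Remark 3.2.** The scheme (3.1) allows sequential or parallel evaluations, inertial terms, nonlinear preconditioners and state dependent parameters. No Lyapunov function is presupposed. Some regularity is indispensable, since a bijection from $\mathbb R$ onto $\mathbb R^{2n}$ would reduce the memory of Algorithm BS to $1$.

We do not cover schedules that depend on the iteration count, or rules that are nonsmooth at the solution. The exact projection step is in general such a rule. However, Algorithm BS also permits a smooth choice of $t$, and with that choice it is admissible (Proposition 5.2).

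## 4. The lower bound

Fix an admissible method. For one iteration on the test problem $\sigma$ from the state $s$, put $\pi_B(s,\sigma)=(x,b)$ and $\pi_A(s,\sigma)=(y,-a)$. Both equal $\sigma$ when $s=s_\sigma$.

Let $R_B$, $R_A$ and $J$ be the derivatives of $\pi_B$, $\pi_A$ and $T_\sigma$ with respect to $s$ at $s_\sigma$. Let $E:W\to\mathbb R^d$ be the derivative of $\sigma\mapsto s_\sigma$. Define
$$Y=-(I-J)^{-1}E,\qquad N=(R_A-R_B)Y,\qquad M=-\tfrac12(R_A+R_B)Y,$$
$$G(\ell,\ell')=\omega(N\ell,\ell').$$
All these objects depend smoothly on $\sigma\in\Omega$, which we display as a subscript when needed. Informally, $Y\ell$ is the lag of the state behind a test problem moving with velocity $\ell$, and $N\ell$ is the resulting residual. The definitions give
$$JY=Y+E,\qquad M+R_BY=-\tfrac12N,\qquad M+R_AY=\tfrac12N. \tag{4.1}$$

Differentiating (3.2) along a vector of $\ker E$, we obtain
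$$f''(z)v+\lambda(s_\sigma)v^*=0\qquad\text{for all }(v,v^*)\in\ker E. \tag{4.2}$$
Hence $\omega$ is negative definite on $\ker E$. In particular, $E\ell\ne0$ for every nonzero isotropic $\ell$.

We begin by showing that certain closed curves would produce periodic orbits.

**Lemma 4.1.** *Let $\sigma\in\Omega$ and let $L$ be isotropic. There is no smooth $2\pi$-periodic curve $\gamma$ in $\Omega\cap(\sigma+L)$ such that $\nu(t)=N_{\gamma(t)}\dot\gamma(t)$ satisfies, for some $c>0$ and all $t,t'$,*
$$\omega\big(\nu(t)-\nu(t'),\gamma(t)-\gamma(t')\big)\le-c\,|e^{it}-e^{it'}|^2,\qquad \omega\big(\nu(t),\gamma(t)-\sigma\big)<0. \tag{4.3}$$

*Proof.* Suppose $\gamma$ is such a curve. Let $P$ be a large integer, $\varepsilon=2\pi/P$ and $t_k=k\varepsilon$. With all matrices evaluated at $\gamma(t)$, put
$$\gamma_\varepsilon=\gamma+\varepsilon M\dot\gamma,\qquad \hat s=s_{\gamma_\varepsilon}+\varepsilon Y\dot\gamma+\varepsilon^2\chi,$$
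where $\chi$ is a smooth periodic function to be chosen. Taylor's formula gives, uniformly in $t$,
$$\hat s(t+\varepsilon)-T_{\gamma_\varepsilon(t)}(\hat s(t))=\varepsilon\,[E+(I-J)Y]\dot\gamma+\varepsilon^2[(I-J)\chi+\chi_0]+O(\varepsilon^3).$$
Here $\chi_0$ is smooth, periodic and independent of $\chi$. The first bracket vanishes, and we choose $\chi$ so that the second one does too.

The remaining defect is at most $C_0\varepsilon^3$ in the norm for which the maps $T_\tau$ are $q$-Lipschitz. Thus $T_{\gamma_\varepsilon(t_k)}$ sends the closed ball of radius $C_0\varepsilon^3/(1-q)$ about $\hat s(t_k)$ into the corresponding ball about $\hat s(t_{k+1})$. The composition over one period is a contraction. We obtain a $P$-periodic sequence in $\Sigma$ with
$$s^{k+1}=T_{\gamma_\varepsilon(t_k)}(s^k),\qquad s^k=\hat s(t_k)+O(\varepsilon^3).$$

By (4.1), the points computed along this sequence are
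$$\pi_B^k=\big(\gamma-\tfrac\varepsilon2\nu+\varepsilon^2\rho_B\big)(t_k)+O(\varepsilon^3),\qquad \pi_A^k=\big(\gamma+\tfrac\varepsilon2\nu+\varepsilon^2\rho_A\big)(t_k)+O(\varepsilon^3),$$
where $\rho_A,\rho_B$ are smooth and periodic. Let $\Delta$ denote the difference between two indices $k\not\equiv l \pmod P$, and put $D=|e^{it_k}-e^{it_l}|$. Since $\varepsilon=O(D)$, we have $\Delta\pi_B=\Delta\gamma-\frac\varepsilon2\Delta\nu+O(\varepsilon^2D)$. Since $\Delta\gamma$ is isotropic,
$$2\langle\Delta x,\Delta b\rangle=\omega(\Delta\pi_B,\Delta\pi_B)=-\varepsilon\,\omega(\Delta\nu,\Delta\gamma)+O(\varepsilon^2D^2)>0$$
for large $P$, uniformly in $k,l$. Likewise $2\langle\Delta y,\Delta a\rangle=-\omega(\Delta\pi_A,\Delta\pi_A)>0$. Writing $\sigma=(z,w)$, the second inequality in (4.3) gives in the same way
$$\langle x^k-z,b^k-w\rangle>0,\qquad\langle y^k-z,a^k+w\rangle>0 .$$

By Lemma 2.2 there are Lipschitz, strongly monotone $A,B$ with $B(x^k)=b^k$ and $A(y^k)=a^k$ for all $k$, and with $B(z)=w=-A(z)$. By uniqueness of the resolvents, $\{s^k\}$ is an orbit of the single map $T_{A,B}$. It is periodic and $x^k\neq z$, which contradicts M3. □

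**Proposition 4.2.** *For each $\sigma\in\Omega$, the form $G$ is symmetric on $W$ and positive definite on every isotropic subspace.*

*Proof.* Differentiate one iteration on the test problem, moving the parameter by $\ell\in W$ and the state by $E\ell+\chi$. We find that the linearization of (3.1) is satisfied by the increments
$$\dot s=E\ell+\chi,\qquad\dot\pi_B=\ell+R_B\chi,\qquad\dot\pi_A=\ell+R_A\chi,\qquad\dot s^+=E\ell+J\chi. \tag{4.4}$$
The equations (3.1) themselves do not involve the operators. Suppose that $A,B$ are as in M4, with $\sigma+\dot\pi_B\in\operatorname{gr}B$ and $\sigma+\dot\pi_A\in\operatorname{gr}(-A)$. Since the linearized resolvent equations have unique solutions, it follows that $T'_{A,B}(s_\sigma)\dot s=\dot s^+$.

*Nonnegativity.* Suppose $G(\ell,\ell)<0$ for an isotropic $\ell$. For small $\varepsilon>0$, use (4.4) with
$$\ell_\varepsilon=\ell+\varepsilon M\ell,\qquad\chi_\varepsilon=-\varepsilon\big((1+\varepsilon)I-J\big)^{-1}E\ell_\varepsilon=\varepsilon Y\ell+O(\varepsilon^2).$$
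Then $\dot s^+=(1+\varepsilon)\dot s$, and $\dot s\ne0$ because $E\ell\ne0$. By (4.1),
$$\dot\pi_B=\ell-\tfrac\varepsilon2N\ell+O(\varepsilon^2),\qquad\dot\pi_A=\ell+\tfrac\varepsilon2N\ell+O(\varepsilon^2).$$
Hence $\omega(\dot\pi_B,\dot\pi_B)>0>\omega(\dot\pi_A,\dot\pi_A)$. Any pair $(v,v^*)$ with $\langle v,v^*\rangle>0$ lies in the graph of the monotone linear map $\langle\cdot,v^*\rangle v^*/\langle v,v^*\rangle$. So suitable affine $A,B$ exist, and $1+\varepsilon$ is an eigenvalue of $T'_{A,B}(s_\sigma)$. This contradicts M4.

*Symmetry.* If $G$ is not symmetric, then by Lemma 2.3 it is not symmetric on some isotropic plane. Choose a basis $e_1,e_2$ of this plane with
$$G(e_1,e_2)=-G(e_2,e_1)=g_0>0,\qquad G(e_i,e_i)=g_i\ge0 .$$
By rescaling we may assume $|g_1-g_2|<2g_0$. Indeed, if both $g_i$ are positive we make them equal, and if $g_i=0$ we enlarge $e_i$. The curve $\gamma_0(t)=e_1\cos t+e_2\sin t$ then satisfies
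$$G(\dot\gamma_0,\gamma_0)=(g_2-g_1)\sin t\cos t-g_0<0 .$$
Moreover $\gamma_0(t)-\gamma_0(t')=2\sin\frac{t-t'}2\,\gamma_0\big(\frac{t+t'+\pi}2\big)$, and the same identity holds for $\dot\gamma_0$. For $\gamma=\sigma+\delta\gamma_0$ we have $\nu=\delta N_\sigma\dot\gamma_0+O(\delta^2)$ in the $C^1$ norm. Thus (4.3) holds for small $\delta>0$, contrary to Lemma 4.1.

*Definiteness.* Suppose $G(\ell,\ell)=0$ for an isotropic $\ell\ne0$, and take an $n$-dimensional isotropic $L$ containing $\ell$. As $G$ is symmetric and nonnegative on $L$, we have $G(\ell,L)=0$, that is, $N\ell\in L$.

Define maximal monotone operators by $\operatorname{gr}B=\operatorname{gr}(-A)=\sigma+L$, and let $T'=T'_{A,B}(s_\sigma)$. Apply (4.4) to the pairs $(\ell,0)$ and $(M\ell,Y\ell)$. With $e=EM\ell+Y\ell$, the identities (4.1) give $T'E\ell=E\ell$ and $T'e=e+E\ell$. Since $E\ell\ne0$, the powers of $T'$ are unbounded, contrary to M4. □

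Next we restrict the way in which $G$ varies. Let
$$C(\ell_0;\ell_1,\ell_2)=\frac{d}{dt}\Big|_{t=0}G_{\sigma+t\ell_0}(\ell_1,\ell_2),$$
extended to a complex trilinear form. It is symmetric in its last two arguments.

**Lemma 4.3.** *Let $e_1,\dots,e_4$ be a $G$-orthonormal basis of an isotropic subspace $L$, and put $\xi=e_1+ie_2$, $\eta=e_3+ie_4$. Then*
$$C(\eta;\xi,\xi)\,C(\bar\xi;\bar\xi,\bar\eta)=C(\bar\eta;\bar\xi,\bar\xi)\,C(\xi;\xi,\eta). \tag{4.5}$$

*Proof.* Put $\beta=C(\xi;\xi,\eta)$ and $\beta'=C(\eta;\xi,\xi)$. If (4.5) fails, these two numbers are linearly independent over $\mathbb R$. We can then choose $\theta\in\mathbb C$ such that
$$\operatorname{Re}\big(i\theta(\beta'-2\beta)\big)<0,\qquad\operatorname{Re}(i\theta\beta)<0. \tag{4.6}$$
Give $L$ the inner product $G=G_\sigma$, and set
$$\gamma_1=\operatorname{Re}(e^{it}\xi),\qquad\gamma_2=\operatorname{Re}(\theta e^{-2it}\eta),\qquad\gamma_0=\gamma_1+\gamma_2 .$$
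There is a skew map $S$ of $L$ with $\dot\gamma_l=S\gamma_l$ and $e^{2\pi S}=I$. The solutions of $\dot\gamma=S\gamma$ are spanned by the pairwise orthogonal functions $\gamma_1,\dot\gamma_1,\gamma_2,\dot\gamma_2$.

Define $Q(t)\in L$ by $G(Q,\cdot)=C(\gamma_0;\dot\gamma_0,\cdot)$ on $L$. Let
$$Q_0=c_1\gamma_1+c_1'\dot\gamma_1+c_2\gamma_2+c_2'\dot\gamma_2$$
be the $L^2$ projection of $Q$ onto that solution space. The sign of $c_l$ is the sign of the mean of $C(\gamma_0;\dot\gamma_0,\gamma_l)$. Only permutations of the frequency triples $\pm(1,1,-2)$ contribute to these means. They equal $\frac14\operatorname{Re}(i\theta(\beta'-2\beta))$ for $l=1$ and $\frac14\operatorname{Re}(i\theta\beta)$ for $l=2$. By (4.6), $c_1<0$ and $c_2<0$.

The function
$$\gamma_*(t)=\int_0^te^{(t-\tau)S}(Q_0-Q)(\tau)\,d\tau$$
is $2\pi$-periodic, because $Q_0-Q$ is orthogonal to all solutions of $\dot\gamma=S\gamma$. It satisfies $\dot\gamma_*+Q=S\gamma_*+Q_0$. Let $\gamma=\sigma+\delta\gamma_0+\delta^2\gamma_*$. The restriction of $\omega(\nu,\cdot)=G_\gamma(\dot\gamma,\cdot)$ to $L$ is represented by the vector
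$$\delta\dot\gamma_0+\delta^2(\dot\gamma_*+Q)+O(\delta^3)=S(\gamma-\sigma)+\delta^2Q_0+O(\delta^3),$$
with errors in the $C^1$ norm. Since $S$ is skew, differences between two times $t,t'$ satisfy
$$\omega(\Delta\nu,\Delta\gamma)=\delta^3\sum_{l=1}^2c_l\,G(\Delta\gamma_l,\Delta\gamma_l)+O\big(\delta^4|e^{it}-e^{it'}|^2\big).$$
Here $G(\Delta\gamma_1,\Delta\gamma_1)=|e^{it}-e^{it'}|^2$. Similarly, $\omega(\nu,\gamma-\sigma)=\delta^3(c_1+c_2|\theta|^2)+O(\delta^4)$. So (4.3) holds for small $\delta>0$, contrary to Lemma 4.1. □

We now fix a point $\sigma=(z,w)$ at which the rank of $E$ is maximal over $\Omega$. The rank is constant near $\sigma$, so each $\kappa\in\ker E$ extends to a smooth local field of vectors in $\ker E$. Differentiating the identity $G(\kappa,\cdot)=0$ gives
$$C(\ell;\kappa,\cdot)=-G(\partial_\ell\kappa,\cdot),\qquad\text{and hence}\qquad C(\ell;\kappa,\kappa')=0\quad(\kappa,\kappa'\in\ker E). \tag{4.7}$$
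The next lemma is the central step. It rests on the fact that rotations inside $\ker E$ preserve both $\omega$ and $G$.

**Lemma 4.4.** *Let $\kappa_1,\kappa_2\in\ker E$ be orthonormal for $-\omega$, and put $\kappa=\kappa_1+i\kappa_2$. Then $C(\kappa;\kappa,\cdot)=0$.*

*Proof.* Put $\alpha=C(\kappa;\kappa,\cdot)$. By (4.7), $\alpha$ vanishes on $\ker E$. Decompose each complex vector as
$$\ell=\ell^0+\phi(\ell)\kappa+\tilde\phi(\ell)\bar\kappa,$$
where $\ell^0$ is $\omega$-orthogonal to $\kappa_1$ and $\kappa_2$. For $|\zeta|=1$, let
$$O_\zeta\ell=\ell^0+\zeta\phi(\ell)\kappa+\zeta^{-1}\tilde\phi(\ell)\bar\kappa .$$
This is the complexification of a real rotation which preserves $\omega$. It also preserves $G$, since it changes real vectors only by elements of $\ker E$. Hence (4.5) remains true when $O_\zeta$ is applied to all its vectors.

By (4.7), $C(O_\zeta\ell_0;O_\zeta\ell_1,O_\zeta\ell_2)$ is a Laurent polynomial in $\zeta$ of degree at most $2$. Its coefficient of $\zeta^2$ is
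$$\phi(\ell_0)\,[\phi(\ell_1)\alpha(\ell_2)+\phi(\ell_2)\alpha(\ell_1)].$$
We compare the coefficients of $\zeta^4$ on the two sides of (4.5). One term cancels, and we obtain
$$\phi(\xi)\phi(\bar\xi)\,\big[\alpha(\xi)\alpha(\bar\eta)\phi(\bar\xi)\phi(\eta)-\alpha(\bar\xi)\alpha(\eta)\phi(\xi)\phi(\bar\eta)\big]=0 \tag{4.8}$$
for every basis as in Lemma 4.3.

Suppose $\alpha\ne0$. Since $\alpha(\kappa)=0$ and $\phi(\kappa)=1$, we have $\alpha\wedge\phi\ne0$. By Lemma 2.3, and because $n\ge4$, there is a $4$-dimensional isotropic $L$ on which $\alpha\wedge\phi\neq0$. The positively oriented $G$-orthonormal bases of $L$ form a connected real analytic manifold. None of the following analytic functions vanishes identically on it.

i) The values of $\alpha$ and $\phi$ at $\xi,\bar\xi,\eta,\bar\eta$. Indeed, the vectors $e+ie'$ with $e,e'$ orthonormal span the complexification of $L$.

ii) The function $\alpha(\xi)\phi(\bar\xi)-\alpha(\bar\xi)\phi(\xi)=-2i\,(\alpha\wedge\phi)(e_1,e_2)$.

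iii) The function $\alpha(\xi)\phi(\bar\xi)+\alpha(\bar\xi)\phi(\xi)=2\alpha(e_1)\phi(e_1)+2\alpha(e_2)\phi(e_2)$. If it vanished on all orthonormal pairs, the three pairs in an orthonormal triple would give $\alpha(e)\phi(e)=0$ for all $e\in L$. This is impossible for two nonzero linear forms.

Choose a basis at which all these functions are nonzero, and put $\rho=\alpha/\phi$. Then (4.8) reads $\rho(\xi)\rho(\bar\eta)=\rho(\bar\xi)\rho(\eta)$. Replacing $e_4$ by $-e_4$ in (4.8) gives $\rho(\xi)\rho(\eta)=\rho(\bar\xi)\rho(\bar\eta)$. Multiplying the two equalities, we get $\rho(\xi)^2=\rho(\bar\xi)^2$. So one of the functions in (ii) and (iii) vanishes at this basis, a contradiction. □

It remains to translate Lemma 4.4 into a count of dimensions.

**Theorem 4.5.** *Let $n\ge4$, and suppose that a method with memory $d$ is admissible at $(\bar z,\bar w)$. Then every neighborhood of $\bar z$ contains a point $z$ such that*
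$$d\ge2n-\iota_f(z).$$
*In particular:*

i) *If $f'''(\bar z)\ne0$, then $d\ge n+1$.*

ii) *If $f=\frac1r\|\cdot\|_p^r$ with $p,r\in(1,\infty)$ and $p\ne2$, and $\bar z$ has no zero coordinate, then $d\ge2n-2$. If also $r=p$, then $d\ge2n-1$.*

*Proof.* We work at the point $\sigma=(z,w)$ fixed above. It can be taken arbitrarily near $\bar\sigma$ by shrinking $\Omega$. Put
$$k=\dim\ker E,\qquad K=\ker G\supset\ker E,\qquad\lambda=\lambda(s_\sigma),\qquad\mu=\mu(s_\sigma,z),$$
and let $\Pi(v,v^*)=f''(z)v+\lambda v^*$. By (4.2), the projection $F$ of $\ker E$ onto $X$ has dimension $k$.

We first claim that
$$\Theta_z(F)\subset\Pi(K). \tag{4.9}$$
Take nonzero $v_1,v_2\in F$ with $f''(z)(v_1,v_2)=0$. By (4.2), their lifts $\kappa_1,\kappa_2\in\ker E$ are $\omega$-orthogonal, and after scaling they are orthonormal for $-\omega$. The imaginary part of the identity in Lemma 4.4, together with (4.7), shows that
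$$\partial_{\kappa_1}\kappa_2+\partial_{\kappa_2}\kappa_1\in K .$$
Now differentiate (4.2), written for the field $\kappa_2$, along $\kappa_1$. The derivative of $\lambda(s_\sigma)$ is zero because $E\kappa_1=0$. We get $\Pi(\partial_{\kappa_1}\kappa_2)=-f'''(z)(v_1,v_2,\cdot)$. The same holds with the indices exchanged, and (4.9) follows.

Next we show that a large $K$ itself costs memory. To each $\kappa\in K$ we associate the linear functional on $\mathbb R^d$
$$\chi\mapsto\omega\big((R_A-R_B)(I-J)^{-1}\chi,\ \kappa\big).$$
It vanishes on the range of $E$, which has dimension $2n-k$, because $G(\cdot,\kappa)=0$. Let $K_0$ consist of those $\kappa\in K$ whose functional is zero. Then
$$d\ge2n-k+\dim K-\dim K_0, \tag{4.10}$$
and $K_0$ is $\omega$-orthogonal to the range of $R_A-R_B$.

To locate $K_0$, move the parameter of the test problem by $\ell=(v_0,v_0)$ while keeping the state fixed. This corresponds to $\chi=-E\ell$ in (4.4). The operator $B_\sigma$ does not change, so $\dot\pi_B=0$. The second resolvent gives $f''(z)\dot y+\mu\dot a=0$ and $\dot a=\dot y-2v_0$. Therefore
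$$(R_A-R_B)\chi=\dot\pi_A=\big(\dot y,\ \mu^{-1}f''(z)\dot y\big),$$
where $\dot y=2\mu(f''(z)+\mu I)^{-1}v_0$ is arbitrary. It follows that
$$f''(z)v+\mu v^*=0\qquad\text{for all }(v,v^*)\in K_0 .$$

If $\lambda\neq\mu$, this and (4.2) give $K_0\cap\ker E=\{0\}$. Then $\dim K-\dim K_0\ge k$, and (4.10) yields $d\ge2n$. If $\lambda=\mu$, then $K_0\subset\ker\Pi$, so by (4.9)
$$\dim K-\dim K_0\ge\dim\Pi(K)\ge\dim\Theta_z(F).$$
Now (4.10) yields $d\ge2n-\iota_f(z)$.

The hypotheses of (i) and (ii) persist near $\bar z$, so both items follow from Proposition 2.4. □

## 5. Methods attaining the bound

In this section $X=X_1\times X_2$ and $f(x)=f_1(x_1)+f_2(x_2)$, with subscripts denoting blocks. We treat the first block as in Algorithm BS and the second as in Douglas–Rachford. The state is $s=(z_1,w_1,u_2)$, so that $d=n+\dim X_1$. We take $\lambda=\mu=1$ and
$$U(s)=\big(f_1'(z_1)+w_1,\ u_2\big),\qquad V(s,x)=\big(f_1'(z_1)-w_1,\ 2f_2'(x_2)-u_2\big). \tag{5.1}$$
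Then (3.1) gives
$$b_1-w_1=f_1'(z_1)-f_1'(x_1),\quad a_1+w_1=f_1'(z_1)-f_1'(y_1),\quad a_2+b_2=f_2'(x_2)-f_2'(y_2). \tag{5.2}$$

For $\sigma=(z^*,w^*)$, put $s_\sigma=(z_1^*,w_1^*,f_2'(z_2^*)+w_2^*)$. The point $\hat\sigma=((z_1,x_2),(w_1,b_2))$ satisfies $s_{\hat\sigma}=s$. The function $\varphi$ of (1.1) has gradient $m=(a+b,x-y)$, and
$$\begin{aligned}\varphi(\hat\sigma)={}&\langle z_1-x_1,f_1'(z_1)-f_1'(x_1)\rangle+\langle z_1-y_1,f_1'(z_1)-f_1'(y_1)\rangle\\&+\langle x_2-y_2,f_2'(x_2)-f_2'(y_2)\rangle .\end{aligned} \tag{5.3}$$
If $\sigma\in S_e(A,B)$, monotonicity gives
$$\varphi(\sigma)\le-\beta,\qquad\text{where }\beta=\langle z^*-x,w^*-b\rangle\ge0. \tag{5.4}$$

In the local estimates below, $\sigma\in S_e(A,B)$ is near $\bar\sigma$ and $\varrho=|s-s_\sigma|$ is small. Unless indicated, constants and thresholds are independent of $A$, $B$ and $\sigma$. By Proposition 2.1(ii), $|x-z^*|+|y-z^*|=O(\varrho)$. By (5.2), $|m|\asymp|z_1-x_1|+|z_1-y_1|+|x_2-y_2|$. Consequently,
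$$|\hat\sigma-\sigma|+|m|=O(\varrho),\qquad\varphi(\hat\sigma)\asymp|m|^2,\qquad|\hat\sigma-(x,b)|=O(|m|). \tag{5.5}$$

**Lemma 5.1.** *Consider a method which uses (5.1), has $T$ smooth near $(s_{\bar\sigma},\bar z,\bar z)$, and satisfies $|s^+-s|=O(|m|)$ there. Suppose that for all $A,B,\sigma$ as above there is a function $\mathcal E$ such that, for small $\varrho$,*
$$\mathcal E(s)\asymp\varrho^2,\qquad\mathcal E(s^+)\le\mathcal E(s)-c|m|^2,$$
*with $c>0$. Then the method is admissible at $\bar\sigma$.*

*Proof.* At $s=s_\sigma$ we have $x=y=z^*$ and $m=0$, so M1 holds. By induction, orbits starting near $s_\sigma$ satisfy $|s^k-s_\sigma|=O(|s^0-s_\sigma|)$ and $m^k\to0$. The first fact gives M4.

If $A,B$ are Lipschitz and strongly monotone, the identity $(A+B)(x)=a+b+A(x)-A(y)$ gives $|(x,b)-\sigma|\le C_{A,B}|m|$. This proves M3. Together with (5.5) it also gives $\varrho\le C'_{A,B}|m|$. Hence $\mathcal E$ decreases geometrically on the test problem, which proves M2. □

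**Proposition 5.2.** *If $f_2=\frac12|\cdot|^2$, there is an admissible method with memory $n+\dim X_1$. For all maximal monotone $A,B$ such that $A+B$ has a zero, and from every initial state, its sequences $x^k,y^k$ converge to such a zero. When $X_2=\{0\}$, the method is an instance of Algorithm BS.*

*Proof.* Here $a_2+b_2=x_2-y_2$. Therefore $\varphi(\tau)=\tilde\varphi(s_\tau)$ for all $\tau\in W$, where $\tilde\varphi$ is an affine function of the state with gradient $\tilde m=(a_1+b_1,x_1-y_1,x_2-y_2)$. Let $h(s)=f_1(z_1)+\frac12|w_1|^2+\frac12|u_2|^2$, and define $s^+$ by
$$h'(s^+)=h'(s)-t\tilde m .$$
For $(s,x,y)$ in a small neighborhood of $(s_{\bar\sigma},\bar z,\bar z)$, take for $t$ a small positive constant. Elsewhere choose $t\ge0$ so that $\tilde\varphi(s^+)=0$.

In the first case $\tilde\varphi(s)-\tilde\varphi(s^+)\asymp t|m|^2$ and $\tilde\varphi(s)\asymp|m|^2$. So in both cases $0\le\tilde\varphi(s^+)\le\bar\rho\,\tilde\varphi(s)$ for a fixed $\bar\rho<1$, which is the step rule of Algorithm BS. As in [4], for $\sigma\in S_e(A,B)$ we have
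$$D_h(s_\sigma,s)-D_h(s_\sigma,s^+)-D_h(s^+,s)=t\big(\tilde\varphi(s^+)-\varphi(\sigma)\big)\ge0. \tag{5.6}$$
Thus Lemma 5.1 applies with $\mathcal E=D_h(s_\sigma,\cdot)$.

For an arbitrary initial state, (5.6) shows that $\{s^k\}$ is bounded and that $s^{k+1}-s^k\to0$. By Proposition 2.1(i), the points $x^k,y^k,a^k,b^k$ are bounded too. Hence
$$(1-\bar\rho)\,\varphi_k(\hat\sigma^k)\le\langle s^k-s^{k+1},\tilde m^k\rangle\to0 .$$
By (5.3), strict convexity and (5.2), we get $m^k\to0$ and $\hat\sigma^k-(x^k,b^k)\to0$. Since the graphs are closed, any cluster point $\tau$ of $\{\hat\sigma^k\}$ lies in $S_e(A,B)$. Using (5.6) with $\sigma=\tau$, we obtain $s^k\to s_\tau$. Continuity of the resolvents finishes the proof. □

One further coordinate can be saved locally, even when $f$ is not quadratic in it.

**Proposition 5.3.** *If $\dim X_2=1$, there is an admissible method with memory $2n-1$.*

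*Proof.* Put $\psi=f_2''$, and fix $\Lambda>\psi(\bar z_2)$ and a small $t\in(0,1]$. Near $(s_{\bar\sigma},\bar z,\bar z)$, define $s^+$ by
$$\begin{pmatrix}\Lambda I&\psi(x_2)I\\ \psi(x_2)I&\Lambda I\end{pmatrix}\begin{pmatrix}z_1^+-z_1\\ w_1^+-w_1\end{pmatrix}=-t\begin{pmatrix}a_1+b_1\\ x_1-y_1\end{pmatrix},\qquad u_2^+=u_2-t(x_2-y_2). \tag{5.7}$$
Elsewhere define it arbitrarily. Choose $\Psi$ with $\Psi''=\psi^2$. For $\tau=(z,w)$ near $\bar\sigma$, let
$$h(\tau)=\tfrac\Lambda2\big(|z_1|^2+|w_1|^2\big)+\Psi(z_2)+\tfrac12w_2^2,$$
$$\Phi(\tau)=D_h(\sigma,\tau)+\tfrac12\psi(z_2)\,\omega(\sigma-\tau,\sigma-\tau).$$
We take $\mathcal E(s)=\Phi(\hat\sigma)$. This function depends on $B$ through $\hat\sigma$.

Consider the form $\Gamma=h''(\hat\sigma)+\psi(x_2)\omega$. On the first block it is the positive definite matrix in (5.7). On the second block its quadratic form is $(v,v^*)\mapsto(\psi(x_2)v+v^*)^2$. We have
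$$\Phi(\hat\sigma)=\tfrac12\Gamma(\sigma-\hat\sigma,\sigma-\hat\sigma)+O(\varrho^3),$$
$$\psi(x_2)(z_2^*-x_2)+w_2^*-b_2=f_2'(z_2^*)+w_2^*-u_2+O(\varrho^2).$$
Hence $\mathcal E(s)\asymp\varrho^2$.

Let $\ell=\hat\sigma^+-\hat\sigma$, where $\hat\sigma^+$ is computed from $s^+$. By Proposition 2.1(ii), $|\ell|=O(t|m|)$. From (5.7), (5.2) and $u_2=f_2'(x_2)+b_2$ we obtain
$$\Gamma(\ell,\cdot)=-t\langle m,\cdot\rangle+O(t|m|^2).$$
By (5.5), $\frac12\omega(\sigma-\hat\sigma,\sigma-\hat\sigma)=\beta+O(\varrho|m|)$. Taylor's formula for $\Phi$ now gives
$$\begin{aligned}\mathcal E(s^+)-\mathcal E(s)&=-\Gamma(\ell,\sigma-\hat\sigma)+O\big(|\ell|(\beta+\varrho|m|)\big)+O(|\ell|^2)\\&=t\big(\varphi(\sigma)-\varphi(\hat\sigma)\big)+O(t|m|\beta)+O\big(t(\varrho+t)|m|^2\big).\end{aligned}$$
For small $t$ and $\varrho$, the first error is absorbed by $t\varphi(\sigma)\le-t\beta$. The second is absorbed by half of $-t\varphi(\hat\sigma)$, in view of (5.5). Lemma 5.1 applies. □

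The upper and lower bounds now meet.

**Theorem 5.4.** *Let $n\ge4$ and $0\le j\le n$. Let $f(x)=\sum_{i\le j}\phi_i(x_i)+\frac12\sum_{i>j}x_i^2$ satisfy the assumptions of Section 2, with $\phi_i'''(\bar z_i)\ne0$ for $i\le j$. Then the least memory of a method admissible at $(\bar z,\bar w)$ is*
$$n+\min\{j,\,n-1\}.$$
*In particular, it equals $2n-1$ for $f=\frac1p\|\cdot\|_p^p$, $1<p<\infty$, $p\ne2$, whenever $\bar z$ has no zero coordinate.*

*Proof.* The lower bound follows from Theorem 4.5 and Proposition 2.4(ii). It is attained by Proposition 5.2 if $j<n$, and by Proposition 5.3 if $j=n$. □

Among admissible methods for $\frac1p\|\cdot\|_p^p$, the memory of Algorithm BS can thus be lowered by one real number and no more. We do not know whether this last saving is compatible with global convergence of a method whose rules are continuous everywhere.
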